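# Inducing Any Sample Size with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A rater privately takes costly, conditionally independent observations of a product, stops when he likes, and is paid by comparing his report with other raters' observations. This paper asks which sample sizes such payments can induce, when the rater is risk neutral and the prior, the signal distributions and his nondecreasing marginal costs are known. If observations are binary, every sample size can be induced under every prior, using one observation from one peer. Provided there are at least three product types or marginal cost rises at the target, the target is the unique optimum under a bounded, strictly proper scoring rule. If observations take three values, no fixed number of peer observations suffices. Given that number and a bound on the ratio of successive marginal costs, every sufficiently large sample size is unattainable in some market.

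## 1 Introduction

A review based on ten trials of a product is worth more than a review based on two, and it costs more to produce. A platform that pays for reviews cannot see how many trials took place. Often it never learns the product's quality either. It can only compare one buyer's report with another's.

Miller, Resnick, and Zeckhauser (2002, hereafter MRZ) show that such comparisons can make honest reporting an equilibrium. They also let each buyer choose a sample size, and they steer that choice by rescaling the payments. Their Proposition 3 shows that rescaling reaches every sample size if the expected score is concave in the number of observations. They note that they know of no general result on this concavity, and that without it some sizes may be skipped.

We ask whether the skipped sizes reflect a poor choice of scoring rule or a limit on what peer comparisons can do. We also give the buyer a natural freedom that he lacks in MRZ: he may look at each observation before paying for the next. A fixed sample size then seems hard to sustain. Since Wald (1947), we have expected a sampler to quit early when the evidence is clear and to carry on when it is mixed.

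The answer depends on how many values an observation can take.

With two values, the platform has complete control. For every prior and every target, one scoring rule for a single peer observation makes the buyer continue after every history shorter than the target and stop when he reaches it. The optimum is unique if there are at least three types or marginal cost rises at the target (Proposition 1). Under the same condition, three or more buyers can be scored against one another with a balanced budget (Proposition 2). MRZ assume strictly convex costs, so for binary signals their concavity hypothesis can be dropped once the platform may choose the rule.

With three values, such as positive, neutral and negative, this control over a sequential sampler is lost. A three-type example defeats every contract based on one peer observation, unless marginal cost rises steeply (Proposition 3). More peer observations do not restore it. For any fixed number of them, and any bound on the ratio of successive marginal costs, each sufficiently large target fails in some market (Proposition 4). With many signal values, a target of one observation, scored against one peer observation, can fail even when the buyer must choose his sample size in advance (Proposition 5).

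Section 2 reviews earlier work. Section 3 constructs the mechanism for binary signals, section 4 treats richer rating scales, and section 5 concludes.

## 2 Paying for Diligence in Feedback Systems

The use of scoring rules to buy effort goes back at least to Osband (1989) and Clemen (2002). A standing obstacle is that the value of information need not be concave in its quantity (Radner and Stiglitz, 1984).

When payments can depend on the true state, the obstacle can be avoided. Whitmeyer and Zhang (2022) show, in a model of flexible learning, that a principal is then unconstrained in what information she can induce. A single peer observation is a much weaker instrument. However many types there are, one binary observation lets payments respond to only one number, the buyer's forecast of that observation. Azrieli (2021) characterizes the effort profiles that can be implemented when experts monitor one another. We ask whether particular profiles, those of repeated sampling, are always among the implementable ones, and we allow sequential deviations.

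The closest sampling models are those of Neyman, Noarov, and Weinberg (2021) and Chen and Yu (2021). Both consider an expert who adaptively tosses a coin with uniformly distributed bias and is scored on a further toss. The first paper ranks rules by the precision they elicit as costs vanish. The second maximizes the worst-case gain from an additional toss. To induce an exact sample size, that gain must be bounded below before the target and above after it, and we do this for an arbitrary prior. Li and Libgober (2023) maximize effort under Poisson learning about a contractible binary state. Kruse and Strack (2015) implement stopping rules through transfers that depend on the stopping time, which is hidden here.

Our construction uses an idea from sequential analysis. Ekström, Karatzas, and Vaicenavicius (2022) show, for Brownian observations, that posterior variance falls over time when the posterior mean is held fixed. Ekström and Wang (2021) prove a related concentration property, together with preservation of concavity, for hypothesis tests in exponential families. These papers start from a payoff and describe the resulting stopping rule. Lemma 1 below is a relative of their concentration results. We use it in the opposite direction, to build a payoff from a prescribed stopping rule.

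## 3 A Mechanism for Inducing a Given Sample Size

### Formulation

Signals take values in $\{1,\dots,M\}$. We identify a seller's type with the distribution $f=(f_1,\dots,f_M)$ of the signals she generates, where every $f_s>0$. A *market* consists of $T\ge 2$ distinct types and a prior that gives each of them positive probability.

A risk-neutral buyer may draw signals that are independent given the type. The $n$th draw costs $c_n$, with $0<c_1\le c_2\le\cdots$. A *sequential* buyer decides after each draw whether to continue. A *committed* buyer, as in MRZ, picks the number of draws beforehand. Either may take no draws at all. For a history $h$ of draws, write $|h|$ for its length, $f^h$ for its probability under type $f$, and $\pi_h$ for the resulting posterior.

The center knows the market and the costs. It sees a message $a$ from the buyer and a list $r$ of $y$ *reference signals*. These are further independent draws from the same seller, unseen by the buyer. A *contract* specifies the available messages and a payment $\tau(a,r)$. It *induces* $x$ if some optimal strategy takes exactly $x$ draws. For now the reference signals are given. Proposition 2 obtains them from other buyers.

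Against type $f$, message $a$ earns $u_a(f)=\sum_r \tau(a,r)f^r$ in expectation. This is a form (a homogeneous polynomial) of degree $y$. For a positive measure $\pi$ on types, let

$$G(\pi)=\sup_a\int u_a\,d\pi,\qquad \Gamma(\pi)=\sum_{s=1}^M G(f_s\pi)-G(\pi), \tag{1}$$

where $f_s\pi$ is the measure with density $f_s$ relative to $\pi$. At a belief $\pi$, stopping is worth $G(\pi)$. Taking one more draw and then stopping adds $\Gamma(\pi)$, before its cost.

For the rest of this section, $M=2$ and $y=1$. Call the signals good and bad, and let $\theta$ be a type's probability of a good signal. A history matters only through its *tally* $h=(k,l)$ of good and bad draws. Let $m_h$ and $v_h$ be the posterior mean and variance of $\theta$.

Each $u_a$ is affine in $\theta$, so $G$ is a convex function of the mean alone. Conversely, any strictly convex Lipschitz function $G$ on $[0,1]$, with subgradient $G'$, is the value of the bounded, strictly proper scoring rule

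$$R(s\mid \hat m)=G(\hat m)+G'(\hat m)(s-\hat m), \tag{2}$$

where $\hat m$ is the reported forecast and $s$ is 1 for a good reference signal and 0 for a bad one (Savage, 1971).

From mean $m$ and variance $v$, a good draw moves the mean to $m+v/m$ and a bad draw moves it to $m-v/(1-m)$. The expected increase in a convex function $W$ of the mean is therefore

$$\gamma_W(m,v)=m\,W\!\left(m+\frac vm\right)+(1-m)\,W\!\left(m-\frac v{1-m}\right)-W(m).$$

This is convex in $v$ and zero at $v=0$. Hence

$$\gamma_W(m,v)/v\ \text{ is nondecreasing in } v. \tag{3}$$

### Why Rescaling Is Not Enough

Fix a target $x\ge1$, the costs, and a rule whose $G''$ is continuous and positive on $(0,1)$. The logarithmic, quadratic and spherical rules all qualify. Give types $\theta_1$ and $\theta_2$ probabilities $1-\varepsilon$ and $\varepsilon$, and put

$$B=\frac{\theta_2^2}{\theta_1}+\frac{(1-\theta_2)^2}{1-\theta_1}.$$

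A history with likelihood ratio $\Lambda$ moves the mean by $\varepsilon(\theta_2-\theta_1)(\Lambda-1)+O(\varepsilon^2)$. Under $\theta_1$, the variance of $\Lambda$ after $n$ draws is $B^n-1$. The expected score $Z(n)$ from $n$ draws thus satisfies

$$Z(n)-Z(0)=\tfrac12G''(\theta_1)(\theta_2-\theta_1)^2(B^n-1)\,\varepsilon^2+o(\varepsilon^2).$$

Choose the types so that $B>c_{x+1}/c_x$, and take $\varepsilon$ small. Any multiplier that makes draw $x$ worth its cost makes draw $x+1$ strictly profitable. No rescaling induces $x$, even from a committed buyer.

### The Mechanism

We treat a class of sampling plans that includes fixed sample sizes.

**Definition:** A *convex plan* is a finite set $C$ consisting of all tallies that satisfy some list of inequalities $\alpha k+\beta l<1$ with $\alpha,\beta\ge0$. A buyer follows the plan if he draws until his tally leaves $C$ and then stops.

Taking exactly $x$ draws is the plan $k+l<x$. Inspecting twenty items but quitting at the third defect is another convex plan. A tally that has left $C$ never returns to it.

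The difficulty is that payments can respond to the buyer's mean but not to the number of draws he has taken. What distinguishes early from late beliefs with the same mean is their variance. The first lemma shows that a convex curve separates them.

**Lemma 1:** *For any convex plan $C$ there is a convex function $Q$ on $[0,1]$, with $m^2<Q(m)<m$ on $(0,1)$, such that $V(m)=Q(m)-m^2$ satisfies*

$$v_h\ge V(m_h)\ \text{ for } h\in C,\qquad v_h\le V(m_h)\ \text{ for } h\notin C.$$

*If $T\ge3$, the second inequality is strict.*

**Proof of Lemma 1:** Consider mixtures of the posteriors $\pi_h$, $h\in C$, and the point masses at $\theta=0$ and $\theta=1$. Let $Q(m)$ be the smallest second moment of such a mixture with mean $m$. The graph of $Q$ is the lower boundary of the convex hull of finitely many points, so $Q$ is convex and the minimum is attained. The inequality for $h\in C$ holds by definition.

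No such mixture with mean in $(0,1)$ is a point mass, so $Q(m)>m^2$ there. Also $Q(0)=0$, $Q(1)=1$, and $Q(m)<m$ at the prior mean. By convexity, $Q(m)<m$ throughout $(0,1)$.

Now fix $h=(k,l)\notin C$. Some defining inequality fails at $h$, so

$$\alpha(k'-k)+\beta(l'-l)<0\quad\text{for all } h'=(k',l')\in C.$$

Since $C$ is finite, we may perturb $\alpha$ and $\beta$ to make both positive. Use the increasing change of variable $w=\beta\ln\theta-\alpha\ln(1-\theta)$. Up to an additive constant, the logarithm of the density of $\pi_{h'}$ relative to $\pi_h$ is

$$\frac{k'-k}{\beta}\,w+\frac{\alpha(k'-k)+\beta(l'-l)}{\beta}\,\ln(1-\theta).$$

The derivative of $-\ln(1-\theta)$ with respect to $w$ is $\theta/(\beta(1-\theta)+\alpha\theta)$, which is strictly increasing. So the displayed expression is strictly convex in $w$, and so is its exponential.

Let $\nu$ be a mixture attaining $Q(m_h)$. On $(0,1)$ we have $\nu=\rho\,\pi_h$, where the function $\rho$ is either identically zero or strictly convex in $w$. The set where $\rho<1$ is therefore an interval $(\theta^-,\theta^+)$. It is nonempty: otherwise $\rho$ would exceed 1 at all but at most one point, and $\nu$ would have mass above 1.

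Put $\phi(\theta)=(\theta-\theta^-)(\theta-\theta^+)$. Then $\phi\ge0$ at 0 and 1, and $\phi\cdot(\rho-1)>0$ on $(0,1)$ except at $\theta^\pm$, where it vanishes. Since $\nu$ and $\pi_h$ have the same mass and mean,

$$V(m_h)-v_h=\int\phi\,d(\nu-\pi_h)\ge\int\phi\cdot(\rho-1)\,d\pi_h\ge0.$$

If $T\ge3$, some type differs from both $\theta^-$ and $\theta^+$, and the last inequality is strict. ■

Next we find a convex value function under which a draw is worth at most 1 along the separating curve, and exactly 1 at the means that matter. We obtain it from the stopping problem of a fictitious buyer whose variance is reset to $V(m)$ after every draw.

**Lemma 2:** *Let $Q$ and $V$ be as in Lemma 1, and let $E\subset(0,1)$ be finite. There is a convex Lipschitz function $W$ on $[0,1]$ such that $\gamma_W(m,V(m))\le1$ for all $m\in(0,1)$, with equality on $E$.*

**Proof of Lemma 2:** For $m\in(0,1)$, put $m^+=Q(m)/m$ and $m^-=(m-Q(m))/(1-m)$, so that $0<m^-<m<m^+<1$. Define

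$$PW(m)=mW(m^+)+(1-m)W(m^-).$$

Then $\gamma_W(m,V(m))=PW(m)-W(m)$. The operator $P$ is monotone and fixes affine functions.

It also preserves convexity. Given a convex $W$ and a point $m_0$, take supporting lines $\ell^+$ and $\ell^-$ to $W$ at $m_0^+$ and $m_0^-$. Their slopes satisfy $b^+\ge b^-$. The function

$$m\mapsto m\,\ell^+(m^+)+(1-m)\,\ell^-(m^-)$$

equals $(b^+-b^-)Q(m)$ plus an affine function, so it is convex. It lies below $PW$ and touches it at $m_0$. Thus $PW$ is a supremum of convex functions.

Choose $K$ so that $KV(m)^2\ge m(1-m)$ on $E$, and set

$$W_0(m)=Km^2,\qquad W_{j+1}=\max\{W_0,\;PW_j-1\}.$$

By induction these functions are convex, nondecreasing in $j$, and at most $Km$. Their limit $W$ is convex and satisfies $W=\max\{W_0,PW-1\}$. In particular, $PW-W\le1$. On $E$,

$$PW-1\ \ge\ PW_0-1\ =\ W_0+\frac{KV(m)^2}{m(1-m)}-1\ \ge\ W_0,$$

so $PW-W=1$ there.

Finally, wherever $Km(1-m)<1$ we have $PW-1\le Km-1<W_0$. Hence $W=W_0$ near both endpoints. It follows that $W$ extends to $[0,1]$ with all slopes in $[0,2K]$. ■

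**Proposition 1:** *Consider any market with binary signals.*

*(a) Let $x\ge1$, and suppose that $T\ge3$ or $c_x<c_{x+1}$. There is a bounded, strictly proper scoring rule for one reference signal under which the buyer's unique optimal strategy is to take exactly $x$ draws and report his forecast honestly. This holds for both sequential and committed buyers.*

*(b) If $T\ge3$ and marginal cost is constant, then for any convex plan there is such a rule under which a sequential buyer's unique optimal strategy is to follow the plan and report honestly.*

**Proof of Proposition 1:** In case (a), let $C=\{k+l<x\}$ and $c=c_x$. In case (b), let $C$ be the plan and $c$ the constant marginal cost. In both cases the next draw costs at most $c$ at tallies in $C$, and at least $c$ at tallies outside $C$.

Apply Lemma 2 with $E=\{m_h:h\in C\}$. By (3) and Lemma 1,

$$\gamma_W(m_h,v_h)\ge1\ \text{ for } h\in C,\qquad \gamma_W(m_h,v_h)\le\frac{v_h}{V(m_h)}\le1\ \text{ for } h\notin C. \tag{4}$$

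Call a tally *terminal* if it lies outside $C$ and can be reached from $C$ in one draw. There are finitely many. At each of them, either the last inequality in (4) is strict or the next draw costs more than $c$. So there is a $\delta>0$ such that

$$c\,\gamma_W(m_h,v_h)-c_{|h|+1}\le-\delta\quad\text{at every terminal } h.$$

Take $0<\varepsilon<\delta$, and use the rule (2) with

$$G(m)=c\,W(m)+\varepsilon m^2.$$

This rule is bounded and strictly proper. A buyer who stops does strictly best by reporting his mean $m$, which earns $G(m)$.

Suppose the buyer continues from a terminal tally. By (4), the quantity $cW(m)$ less his accumulated cost is a supermartingale from then on, and its first step has drift at most $-\delta$. Never stopping costs an infinite amount. For any other stopping rule, optional stopping applies, by bounded convergence for $W$ and monotone convergence for the cost. The term $\varepsilon m^2$ can add at most $\varepsilon$. Continuing therefore loses at least $\delta-\varepsilon>0$.

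Suppose instead that he stops at some $h\in C$. By (4) and the strict convexity of $m^2$, we have $\gamma_G(m_h,v_h)>c$. One more draw would be strictly better.

Every strategy that goes past a terminal tally is thus strictly improved by stopping there. Among the strategies that remain, which have a finite horizon, every one that stops inside $C$ is strictly improved by continuing. Following the plan is the unique optimum. In case (a) it is also available to a committed buyer, whose strategies are a subset of the sequential buyer's. ■

The extra condition in (a) cannot be dropped if the optimum is to be unique. With types $1/3$ and $2/3$, the tallies $(1,0)$ and $(2,1)$ give the same belief. Under constant marginal cost, it cannot be strictly optimal to continue at the first and stop at the second. The condition is not needed merely to induce $x$: with $\varepsilon=0$, the same proof shows that the plan is optimal in every binary market.

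The result has a statistical reading. Let $m_n$ be the posterior mean after $n$ draws. Suppose a stopping time $N$ gives a forecast at least as useful as that from $x$ draws, in the sense that $\mathbb E\,\phi(m_N)\ge \mathbb E\,\phi(m_x)$ for every convex $\phi$. Taking $\phi=W$ and unit costs gives $\mathbb E N\ge x$. Sequential sampling can save observations for a particular decision about the next draw, but no stopping rule saves them for all such decisions at once.

### Peer Scoring and Budget Balance

We now let buyers supply one another's reference signals, using MRZ's device of charging each payment to a third party. Buyers sample privately and report simultaneously.

**Proposition 2:** *In a binary market with $I\ge3$ buyers, let buyer $i$ have a target $x_i\ge1$ at which his costs satisfy the condition of Proposition 1(a). There are transfers that always sum to zero under which it is a strict Nash equilibrium for each buyer to take exactly $x_i$ draws and report how many were good.*

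**Proof of Proposition 2:** Index buyers modulo $I$, and let $R_i$ be buyer $i$'s rule from Proposition 1. Buyer $i$ announces $k_i\in\{0,\dots,x_i\}$. Extend (2) affinely to $s\in[0,1]$ and put

$$\tau_i^*=R_i\!\left(\frac{k_{i+1}}{x_{i+1}}\ \Big|\ m_{(k_i,\,x_i-k_i)}\right).$$

Buyer $i$ receives $\tau_i^*-\tau_{i-2}^*$. These transfers sum to zero, and $\tau^*_{i-2}$ does not involve $k_i$.

If buyer $i+1$ complies, then given the type, $k_{i+1}/x_{i+1}$ has mean $\theta$ and is independent of buyer $i$'s draws. Buyer $i$ then faces the problem of Proposition 1, restricted to a set of forecasts that includes all those he would optimally use. Adjacent values of $k_i$ correspond to the good and bad successors of a single tally, so the forecast is strictly increasing in $k_i$. Compliance is therefore his unique best response. ■

As in MRZ, other equilibria may exist, and covering the buyers' sampling costs requires a fixed outside subsidy.

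## 4 Richer Rating Scales

If a contract induces $x$, it still does so after we delete all messages other than the finitely many used by some optimal pure strategy with $x$ draws. We may therefore assume that there are finitely many messages. Every history has positive probability, so inducing $x$ from a sequential buyer requires

$$\Gamma(\pi_h)\ge c_x\ \text{ when } |h|=x-1,\qquad \Gamma(\pi_h)\le c_{x+1}\ \text{ when } |h|=x. \tag{5}$$

### A Neutral Rating

Let $\theta$ be equally likely to be $\eta$, $1/2$ or $1-\eta$, where $0<\eta<1/2$. A draw is neutral with probability $1/2$. Otherwise it is good with probability $\theta$ and bad with probability $1-\theta$.

**Proposition 3:** *In this market, a contract with one reference signal can induce $x\ge3$ from a sequential buyer only if*

$$\frac{c_{x+1}}{c_x}\ \ge\ \frac23+\frac1{12\,\eta(1-\eta)}.$$

**Proof of Proposition 3:** Here too $G$ is a convex function of the mean of $\theta$, and $\Gamma=\frac12\gamma_G(m,v)$. After $x$ neutral draws, the mean is $1/2$ and the variance is $v_0=\frac23(\frac12-\eta)^2$. After one good, one bad and $x-3$ neutral draws, the mean is again $1/2$ and the variance is

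$$v_1=\frac{2\eta(1-\eta)}{2\eta(1-\eta)+\frac14}\left(\tfrac12-\eta\right)^2<v_0.$$

By (3) and (5), $c_{x+1}\ge(v_0/v_1)\,c_x$. The ratio $v_0/v_1$ is the stated bound. ■

For example, if $\eta=0.1$ the bound is $43/27$. When $n$ draws cost $n^2$ in total, the ratio $c_{x+1}/c_x$ is at most $7/5$ for $x\ge3$, so no sample size above two can be induced.

### Many Reference Signals

That example exploits the center's inability to reward anything but a mean. With $y$ reference signals it can reward all moments up to degree $y$. No fixed degree is enough.

**Proposition 4:** *For every $y\ge1$ and $\kappa\ge1$ there is an $x_0$ with the following property. For each $x\ge x_0$ there is a market with three signals in which no contract with $y$ reference signals induces $x$ from a sequential buyer whose costs satisfy $c_{x+1}\le\kappa c_x$.*

The proof has two parts. We first find finitely many beliefs at which no contract can keep the value of a draw within a factor $\kappa$. We then build a market in which, as far as payments can tell, each of these beliefs arises both after $x-1$ draws and after $x$ draws.

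For a finitely supported measure $\pi$ on types, let $|\pi|$ be its mass. Let $\mu(\pi)$ list the integrals of all monomials of degree $y+1$ in $(f_1,f_2,f_3)$. Since $f_1+f_2+f_3=1$, the vector $\mu(\pi)$ determines $|\pi|$, $G(\pi)$ and $\Gamma(\pi)$. Moreover, $G$ is a maximum of linear functions of $\mu$, so it is subadditive and positively homogeneous.

Put $D=y+2$ and $L=D(y+1)+1$, and consider the curve of types

$$f(z)=\frac{(1,\ z,\ z^D)}{1+z+z^D},\qquad z>0.$$

On this curve, a form of degree $y+1$ equals a polynomial in $z$ of degree less than $L$, divided by $(1+z+z^D)^{y+1}$. Different monomials give different powers of $z$, because $D>y+1$. A nonzero form of degree $y+1$ therefore cannot vanish at $L$ points of the curve. Equivalently, the moment vectors of any $L$ distinct points of the curve span the whole space of moment vectors.

Call a measure *rich* if it is supported on finitely many points of the curve and gives positive weight to at least $L$ of them.

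**Lemma 3:** *There is a finite family $\mathcal F$ of rich probability measures such that no contract with finitely many messages and $y$ reference signals has $1\le\Gamma(\nu)\le\kappa$ for all $\nu\in\mathcal F$.*

The idea is to reach the same moments by a slow route and a fast route. The lower bound on $\Gamma$ makes $G$ large at the end of the slow route. The upper bound keeps it small at the end of the fast one.

**Proof of Lemma 3:** Let $\sigma$ be uniform on the points $z=1,\dots,L$. As $g$ ranges over histories of length $y+1$, the vectors $\mu(f^g\sigma)$ sum to $\mu(\sigma)$. They also span the moment space. Indeed, if a form $F$ of degree $y+1$ has $\int Ff^g\,d\sigma=0$ for all such $g$, then $\int F^2d\sigma=0$, and so $F=0$.

Hence there is a constant $K$, depending only on $y$, such that the moment vector of any positive measure $\xi$ with $|\xi|\le3$ is a combination of these vectors with coefficients in $[-K,K]$. For such $\xi$,

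$$\mu(\xi+K\sigma)=\sum_{|g|=y+1}\lambda_g\,\mu(f^g\sigma),\qquad 0\le\lambda_g\le2K. \tag{6}$$

*The slow route.* Let $n\ge L$ be a large integer. Let $\pi$ be uniform on the cluster of points $z_j=(1+j/n)/n$, $j=1,\dots,L$. For each history $h$ of length $n$, let $\pi_h$ be the posterior obtained from $\pi$.

Along the curve, $|d\ln f_s/d\ln z|\le D$. The likelihoods of $h$ at two cluster points thus differ by a factor of at most $(1+L/n)^{Dn}\le e^{LD}$. So $\pi_h$ gives every cluster point probability at least $e^{-LD}/L$.

*The fast route.* Let $k=\lceil\sqrt n\,\rceil$. On the support of $\sigma$ we have $f_1\le1/3$, so $|f_1^k\sigma|\le3^{-k}$. Lagrange interpolation at the cluster points gives a signed measure $\zeta$ on the cluster with $\mu(\zeta)=\mu(f_1^k\sigma)$.

The cluster points are at least $n^{-2}$ apart, so each Lagrange basis polynomial has absolute value at most $(Ln^2)^{L-1}$ on $[1,L]$. The denominator $1+z+z^D$ is no larger on the cluster than on $[1,L]$. The total variation of $\zeta$ is therefore at most $(Ln^2)^L3^{-k}$, which tends to zero as $n$ grows. On the cluster we also have $1\le f_1^{-k}\le(1+4/n)^k$, and this bound tends to 1.

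It follows that, for large $n$ and every $h$ of length $n$,

$$\xi_h=f_1^{-k}(\pi_h-K\zeta)$$

is a positive measure of mass at most 3. Put $\rho_h=\xi_h+K\sigma$. Then

$$\mu(f_1^k\rho_h)=\mu(\pi_h),\qquad |\rho_h|\le K+3. \tag{7}$$

*The family.* Let $\mathcal F$ consist of the normalized versions of the measures $f^g\nu$, where $|g|\le n$ and $\nu$ is $\sigma$, $\pi$ or one of the $\rho_h$. All of these are rich. Suppose that $1\le\Gamma\le\kappa$ on $\mathcal F$. Summing (1) over histories gives, for each such $\nu$ and each $j\le n$,

$$j\,|\nu|\ \le\ \sum_{|g|=j}G(f^g\nu)-G(\nu)\ \le\ \kappa j\,|\nu|. \tag{8}$$

Subtract from every $u_a$ the payoff of a message that is optimal at $\sigma$. This leaves $\Gamma$ unchanged, and it makes $G\ge0$ and $G(\sigma)=0$. By (6), and by (8) applied to $\sigma$,

$$G(\rho_h)\le2K\kappa(y+1).$$

Next apply (8) to $\rho_h$ with $j=k$, and keep only the history in which every draw is signal 1. By (7),

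$$G(\pi_h)=G(f_1^k\rho_h)\le2K\kappa(y+1)+\kappa k(K+3).$$

Finally, (8) applied to $\pi$ with $j=n$ shows that a weighted average of the numbers $G(\pi_h)$ is at least $n$. Thus

$$n\le2K\kappa(y+1)+\kappa(K+3)\lceil\sqrt n\,\rceil.$$

This is false once $n$ is large enough in terms of $y$ and $\kappa$. ■

The third signal is what allows unrelated beliefs to arise in a single market.

**Lemma 4:** *Let $\nu_1,\dots,\nu_J$ be rich probability measures, and let $d_1,\dots,d_J\in\{0,1\}$. For every sufficiently large $x$, there is a market with three signals and there are histories $h_j$ of length $x-d_j$ such that $\mu(\pi_{h_j})=\mu(\nu_j)$ for all $j$.*

**Proof of Lemma 4:** Let $N$ be a large integer. For each $i$ and each atom $z$ of $\nu_i$, create a type $(i,z)$ whose signal distribution is proportional to $(1,\ z,\ e^{i/N}z^D)$. This type has

$$f_2/f_1=z,\qquad f_1^{D-1}f_2^{-D}f_3=e^{i/N},$$

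so the types are distinct.

For $x\ge JN^2D$, take histories with signal counts

$$h_0=(x-JN^2D,\ JN^2D,\ 0),\qquad h_j=h_0+jN^2\,(D-1,\,-D,\,1)-(d_j,0,0).$$

These counts are nonnegative, and $|h_j|=x-d_j$. At type $(i,z)$, the likelihood of $h_j$ is $f^{h_0}e^{Nij}f_1^{-d_j}$.

Given positive weights $\omega(i,z)$, let the prior be proportional to

$$\omega(i,z)\,f_1^{d_i}\,e^{-Ni^2/2}\big/f^{h_0}.$$

The posterior after $h_j$ is then proportional to the measure

$$\omega(i,z)\,f_1^{\,d_i-d_j}\,e^{-N(i-j)^2/2}. \tag{9}$$

Let $A_N\omega$ list the moment vectors of the $J$ measures in (9). The map $A_N$ is linear and does not depend on $x$. As $N\to\infty$, it converges to the map $A$ whose $j$th component is the moment vector of the measure with weights $\omega(j,z)$ at the points $f(z)$. By richness, $A$ is onto. At $\omega^*(i,z)=\nu_i(z)$ it gives the desired moments.

For large $N$, the map $A_N$ is also onto, and

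$$\omega_N=\omega^*+A_N^{\top}(A_NA_N^{\top})^{-1}(A-A_N)\,\omega^*$$

solves $A_N\omega_N=A\omega^*$. Since $\omega_N\to\omega^*$, we can fix an $N$ for which $\omega_N$ is positive. The measures (9) then have the moments of the $\nu_j$. In particular they have mass one, so they are the posteriors themselves. ■

**Proof of Proposition 4:** Apply Lemma 4 to a list that contains each member of $\mathcal F$ twice, once with $d_j=1$ and once with $d_j=0$. If a contract induced $x$ in the resulting market, (5) would give

$$c_x\le\Gamma(\nu)\le c_{x+1}\le\kappa c_x\quad\text{for all }\nu\in\mathcal F.$$

Dividing all payments by $c_x$ would contradict Lemma 3. ■

The market must be allowed to depend on $y$. If $y\ge T-1$, polynomial interpolation lets the center offer any type-contingent expected payment, as though the type were verifiable. It can then use the known fact that expected log-likelihood ratios grow linearly with sampling (Wald, 1947; see Morris and Strack, 2019, for their use as a cost of information). Number the types cyclically, and let $\Delta_t$ be the Kullback–Leibler divergence of type $t$ from type $t+1$. The convex function

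$$\sum_t\frac{\pi(t)}{\Delta_t}\ln\frac{\pi(t)}{\pi(t+1)}$$

rises by exactly 1 in expectation with every draw. Its tangent planes at the posteriors after $x$ draws, multiplied by $c_x$, form a contract that induces $x$.

### Buyers Who Choose in Advance

Propositions 3 and 4 use the buyer's freedom to stop. With many signal values, the center can fail even in the timing of MRZ. The example below resembles secret sharing (Shamir, 1979): one draw says little, while three usually reveal the type.

**Proposition 5:** *For any costs, there is a market in which no contract with one reference signal induces a committed buyer to take exactly one draw.*

**Proof of Proposition 5:** Fix an integer $n>4(c_1+c_2+c_3)/c_1$. For ordered triples of distinct indices in $\{0,\dots,n^2\}$, the ratios $(b_k-b_i)/(b_j-b_i)$ are distinct rational functions of $b_0,\dots,b_{n^2}$. Choose distinct integers $b_i$ at which these ratios all differ, and translate them so that $b_0=0$. Choose a prime $q$ so large that the $b_i$, and also the ratios, remain distinct modulo $q$.

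Let $U$ equal $0$ with probability $1/n$, and otherwise be uniform on the other $b_i$. Signals are residues modulo $q$. A type is a uniformly chosen pair $(\alpha,\beta)$ with $\alpha\ne0$, and its signals are distributed as $\alpha U+\beta$. Two draws agree with probability $p_1$, where $1/q<p_1<2/n^2$.

Three distinct draws reveal the type, because their ratio identifies the underlying triple. Consider a buyer who takes three draws. If they are distinct and their ratio is on the list, he names the implied $\beta$. Otherwise he names his first draw. The residue he names agrees with the reference signal with probability

$$p_3\ge\frac{1-6/n^2}{n}>\frac1{2n}.$$

Mixing the law of $U$ with a sufficiently small amount of uniform noise makes all signal probabilities positive. It keeps the types distinct and preserves the bounds $1/q<p_1<2/n^2$ and $p_3>1/(2n)$.

The buyer now has three ways to name a residue: guess uniformly, use one draw, or use three draws as above. In each case, the joint law of the named residue and the reference signal is invariant under invertible affine maps. These maps act transitively on equal pairs and on unequal pairs. The joint law is therefore determined by the probability of agreement, which is $1/q$, $p_1$ or $p_3$ respectively.

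Let the buyer take three draws with probability

$$\lambda=\frac{p_1-1/q}{p_3-1/q}\le\frac{p_1}{p_3}<\frac4n,$$

and guess otherwise. If he treats the named residue as his one draw, he reproduces the expected payment of any one-draw strategy. His expected cost is $\lambda(c_1+c_2+c_3)<c_1$. So either zero draws or three draws is strictly better than one. ■

## 5 Conclusion

When observations are binary, a center that knows the market and the buyers' costs can induce any sample size with one peer observation. Among beliefs with the same mean, later ones have less variance, and a suitably curved scoring rule turns that difference into a reason to stop. A third signal value breaks this ordering. For sequential buyers, no fixed number of peer observations then works in every market.

We have not tried to minimize the payments, and the constant in Lemma 2 is large when posterior variances are small. Two cases with three signal values also remain open. Proposition 4 does not cover buyers who commit to a sample size in advance, nor a number of reference signals that grows with the target.
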